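# MOS: Multiplier-Only Sketching Methods for Linear Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian sketching carries a short multiplier alongside a full-length iterate. We show that a stationary iteration can be run with short multipliers alone. Let $M$ be any $n\times n$ contraction, not necessarily normal, and let $f$ be a polynomial of degree $d$. Our *Multiplier-Only Sketching* (MOS) method computes $f(M)b$ to accuracy $\varepsilon$ with $O(n/k)$ words of memory, plus a polylogarithmic term, in $d\,\log(nd/\varepsilon)^{O(k\log k)}$ passes over $M$. Known methods at this memory take $d^{\Theta(\log k)}$ passes. Thus any fixed fraction of one vector suffices to run the iteration with polylogarithmic slowdown. The bounds hold in finite precision. For polynomially bounded $d$ and $1/\varepsilon$, they give $d\,n^{o(1)}$ passes with $O((\log\log n)^3)$ bits per coordinate. If the eigenvalues do not cluster near the unit circle, the memory drops to $n/2^{(\log n)^{1/2-o(1)}}$ bits.

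## 1 Introduction

We study the memory needed to compute

$$
x^*=f(M)b=\sum_{t=0}^{d}f_tM^tb,\qquad M\in\mathbb C^{n\times n},\quad \|M\|\le 1. \tag{1.1}
$$

Problem (1.1) covers nonexpansive stationary solvers, energy-stable time stepping, polynomial filtering and unitary dynamics. The recursion $x_{t+1}=Mx_t+f_{d-t}b$ solves it with $d$ products and two vectors of length $n$.

Morshed [1] introduced *Penalty Sketching* (PS) and *Augmented Lagrangian Sketching* (ALS), citing low storage cost as a reason to use projection methods. An ALS step is a contraction on a pair $(x,z)$, where the multiplier $z$ has the length of the sketch. The iterate $x$ still has length $n$, so it sets the storage cost. We ask whether the multipliers can replace the iterate. For stationary iterations they can, with almost no increase in the number of passes.

### 1.1 Related Works

Sketch & Project methods [2], including PS and ALS, store at least one full vector. So do limited-memory Krylov methods for matrix functions [3] and the linear-space solvers of Liu, Nguyen and Yang [4].

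**Methods Below One Vector.** The known route to smaller memory splits vectors into $k$ blocks and applies the recursion of Savitch [5]. This takes $d^{\log k+O(1)}$ block products, so each halving of the memory costs another factor of $d$. Aaronson and Chen [6] prove such a tradeoff for quantum circuits. Chakraborty, Datta and Shandilya [7, Theorem 3.1] compute an entry of $M^d$ in time $\mathrm{poly}(n,(3k)^{\log d})$ with $O((n/k)\log n\log d)$ catalytic space. These results also cover time-varying or exact computations, which ours do not. For (1.1), we know of no earlier bound that is nearly linear in $d$ for every fixed $k$.

**Borrowed Tools.** Computing in registers that already hold other data is due to Ben-Or and Cleve [8], and was developed in [9]. Removing large eigenvalues by a regularized sketch is the idea behind Nyström and multilevel preconditioners [10, 11]. Our multiplier recursion is a truncated observer [12]. We also use contour-based spectrum slicing [13], Butterworth filters [14], unitary dilations [15], sparse embeddings [16] and trace estimation [17].

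### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^*$ for the adjoint of a matrix $X$. Logarithms have base two, and implied constants are absolute. After rescaling $\varepsilon$, we assume $\|b\|\le1$ and $\sum_t|f_t|\le1$. We take $d\ge2$ and $\varepsilon\le1/2$, and put

$$\Lambda=\lceil\log(nd/\varepsilon)\rceil .$$

**Definition 1.1.** A *pass* is one scan of the nonzero entries of $M$, in any order. The inputs $b$ and $f$ are read-only, and the output is write-only. *Memory* counts everything else, including random seeds. A *word* has $O(\Lambda)$ bits.

**Contributions.**

- We solve (1.1) for every contraction with $O(n/k)+\Lambda^{O(1)}$ words and $d\Lambda^{O(k\log k)}$ passes (Theorem 3.2).
- For unclustered spectra, we make the overhead quasi-polynomial in $k$ and $\Lambda$. Far less than one bit per coordinate then suffices (Theorem 3.4).
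- We show that a contraction of small Frobenius norm can be iterated from its last few multipliers. We reduce (1.1) to polylogarithmically many such iterations and linear solves.

**Outline.** Section 2 builds the method, and Section 3 proves the main theorems. Section 4 supplies the random sketches. Section 5 lists special cases, and Section 6 concludes. Two bookkeeping lemmas are proved in the appendix.

## 2 Multiplier-Only Approaches

Fix $k\ge2$ and pad with zeros so that $n=kp$. We assume that $n$ exceeds a large fixed power of $k\Lambda$, since otherwise the plain recursion meets all our bounds. Let $\eta=2^{-a\Lambda}$, where the absolute constant $a$ is chosen in Section 3. With an absolute constant $c_0$ from Section 4, put

$$
h=\lceil3\log(1/\eta)\rceil,\quad p_1=p,\quad p_2=\lfloor p/h\rfloor,\quad r_i=\lfloor p_i/c_0\rfloor,\quad L=4\lceil n/r_2\rceil,\quad \mu=\frac{r_2}{32L^4}.
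$$

Then $L=O(k\Lambda)$ and $n/\mu=O((k\Lambda)^5)$.

We use two sketching matrices $S_i\in\mathbb R^{n\times p_i}$, each generated from a short seed. A matrix $S$ *embeds* a subspace with orthogonal projector $\Pi$ if $\|\Pi(I-SS^\top)\Pi\|\le1/2$.

**Assumption 1.** We have $\|S_i\|^2\le\frac32\lceil n/r_i\rceil$. The sketches embed the subspaces named in Lemmas 2.3 and 2.5 whenever these lemmas are applied. Every trace estimate is within its stated tolerance.

Section 4 shows that Assumption 1 holds with high probability. We take it as given until then.

**Register Programs.** We keep four registers $R_1,\dots,R_4\in\mathbb C^p$ and divide matrices into $p\times p$ blocks, padding $S_2$ with zero columns. An *atom* is $I_p$ or a block of $M$, $S_1$, $S_2$ or their adjoints. An *instruction* either scales a register by a nonzero number, or performs $R_i\leftarrow R_i+XR_j$ with $i\ne j$ and $X$ an atom. It takes at most one pass.

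A sequence of instructions *implements* a block $X$ if its net effect is $R_1\leftarrow R_1+XR_2$, whatever the registers initially contain. Its *growth* is the largest norm of the linear map of any prefix, or of the inverse of that map. A matrix has *cost* $(T,\Gamma)$ if every block of it and of its adjoint is implemented with at most $T$ instructions and growth at most $\Gamma$.

**Lemma 2.1.** *Let the input matrices below have cost $(T,\Gamma)$ and at most $k\times k$ blocks. Let $B,q\ge2$, and let $\delta,\tau\in[2^{-O(\Lambda)},1]$.*

1. *If $|\alpha_i|,\|X_i\|\le B$, then $\sum_{i\le q}\alpha_iX_i$ has cost $(O(qT),\ (qB)^{O(1)}\Gamma)$.*
2. *If all consecutive subproducts of $X_1\cdots X_q$ have norm at most $B$, then this product has cost $(q^{O(\log k)}T,\ (kB)^{O(\log q)}\Gamma)$.*
3. *If $\|I-X\|\le1-1/B$, then $X^{-1}$ is within $\delta$ of a matrix of cost $((B\Lambda)^{O(\log k)}T,\ (kB\Lambda)^{O(\log(B\Lambda))}\Gamma)$.*
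4. *If $X$ is a single Hermitian block with $\tau I\preceq X\preceq I$, then $X^{-1}$ is within $\delta$ of a matrix of cost $(O(\Lambda\tau^{-1/2}T),\ (\Lambda/\tau)^{O(1)}\Gamma)$.*

**Lemma 2.2.** *On inputs of norm $2^{O(\Lambda)}$, a program of length $T$ and growth $\Gamma$ can be run to accuracy $2^{-O(\Lambda)}$ with numbers of $O(\Lambda+\log(T\Gamma))$ bits.*

To *build* a matrix will mean to record a short recursive description of its programs. Instructions are generated from this description as needed, and the matrix is never stored.

### 2.1 Nested Penalty Sketching (NPS)

We first handle a single resolvent. In this subsection $k\le\Lambda/\log^2\Lambda$. For $0\preceq X\preceq I$, write $F_\theta=\theta(X+\theta I)^{-1}$. One penalty sketch lowers $\theta$ across any range that contains few eigenvalues.

**Lemma 2.3.** *There is an absolute constant $c_1$ with the following property. Let $2^{-O(\Lambda)}\le\lambda\le\theta/2\le1/2$ and $\tau=\lambda/\theta$. Suppose that $S_1$ embeds the spectral subspace of $X$ for the interval $(2\lambda,\theta)$. Suppose also that $F_\theta$ is within $\delta$ of a Hermitian matrix of cost $(T,\Gamma)$, where $2^{-O(\Lambda)}\le\delta\le(\tau/\Lambda)^{c_1}$. Then $F_\lambda$ is within $(\Lambda/\tau)^{c_1}\delta$ of a Hermitian matrix of cost*

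$$
\big(\tau^{-1/2}\Lambda^{O(\log k)}T,\ \ \tau^{-O(1)}\Lambda^{O(\log\Lambda)}\Gamma\big).
$$

*Proof.* Write $F=F_\theta$, $S=S_1$ and $\ell=\lceil\log(1/\tau)\rceil+1$. Define

$$
Y=(I-F)F^\ell+\tau I,\qquad H=(\tau I+S^\top YS)^{-1},\qquad Z=\tau^{-1}(Y-YSHS^\top Y).
$$

Here $H$ is the matrix of the PS step of [1] with $A=B=Y$, $G=I$ and penalty $\rho=1/\tau$. We have $\tau I\preceq Y\preceq I$, and the Woodbury identity gives

$$
Z^{-1}=\tau Y^{-1}+SS^\top. \tag{2.1}
$$

Let $\Pi$ project onto the embedded subspace. At an eigenvalue $x\le2\lambda$ of $X$ we have $1-F\le2\tau$. At an eigenvalue $x\ge\theta$ we have $F^\ell\le\tau$. Hence $\tau Y^{-1}\succeq(I-\Pi)/3$.

For a unit vector $v$, put $y=\|(I-\Pi)v\|$. The embedding gives $\|\Pi v\|\le\sqrt2(\|S^\top v\|+\|S\|y)$. Therefore

$$
1\le4\|S^\top v\|^2+(1+4\|S\|^2)y^2\le(4+12\|S\|^2)\,v^*Z^{-1}v .
$$

Also $\|Z^{-1}\|\le1+\|S\|^2$. So both $Z$ and $Z^{-1}$ have norm $O(k)$.

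Next define

$$
P=\tau I+F^{\ell-1}(Z^{-1}-SS^\top),\qquad Q=\tau^{-1}P(I-F+\tau F).
$$

By (2.1), these are functions of $F$. Since $F_\lambda=\tau F(I-F+\tau F)^{-1}$, we get

$$
F_\lambda=FPQ^{-1}. \tag{2.2}
$$

Treating $F$ as a number in $[0,1]$, we have

$$
Q=(1-F+\tau F)+\frac{(1-F+\tau F)F^{\ell-1}}{(1-F)F^\ell+\tau}.
$$

The first term is at most $1$. The second is at most $1$ if $F\le1/2$, and at most $2$ if $F\ge1/2$. If $F\le1-1/(2\ell)$, the first term is at least $1/(2\ell)$. Otherwise $F^\ell\ge1/2$, and the second term is at least $1/2$. Thus $I/(2\ell)\preceq Q\preceq3I$.

Now evaluate (2.2) at the given approximation of $F$. Use Lemma 2.1(2) for the powers. After rescaling, use part 4 for $H$ and part 3 for $Z^{-1}$ and $Q^{-1}$, each with tolerance $\delta$. Finally take the Hermitian part.

The formula consists of two powers of a contraction and a bounded number of sums, products and inverses. All matrices and inverses in it have norm $(\Lambda/\tau)^{O(1)}$. So every intermediate error is at most $(\Lambda/\tau)^{O(1)}\delta$. For large $c_1$, the hypotheses of parts 3 and 4 therefore survive the perturbation, with margins reduced by at most a factor of two. The approximation of $H^{-1}$ is exactly Hermitian, as part 4 requires.

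Only $H$ contributes a factor $\tau^{-1/2}$ to the length, and it is never nested within itself. Part 3 is used only with $B=\Lambda^{O(1)}$, and the powers only with $B=2$. This gives the stated cost. ∎

> **Algorithm 2.1.** NPS$(X,\lambda_*)$, where $\lambda_*<1$ is a power of two.
>
> Set the anchor $\theta=1$ and build $F_1$ by Lemma 2.1(3). For $\lambda=\frac12,\frac14,\dots,\lambda_*$:
>
> 1. Build $F_\lambda$ from $F_\theta$ by Lemma 2.3.
> 2. Estimate $\operatorname{tr}(F_\theta-F_\lambda)$ within $r_1/24$.
> 3. If the estimate exceeds $r_1/8$, set $\theta=\lambda$.

**Lemma 2.4.** *Let $|\xi|\le3$ and $\gamma=\min\{1,|\xi|-1\}\ge2^{-O(\Lambda)}$. With $O(\Lambda)$ trace estimates, we can build a matrix within $\eta$ of $(\xi I-M)^{-1}$ that has cost $(\gamma^{-1}\Lambda^{O(k\log k)},\,2^{O(\Lambda)})$.*

*Proof.* Consider Algorithm 2.1. For $\theta\ge2\lambda$ and $x\in[\lambda,\theta]$,

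$$
\frac{\theta}{x+\theta}-\frac{\lambda}{x+\lambda}=\frac{\theta-\lambda}{x+\lambda\theta/x+\lambda+\theta}\ge\frac{\theta-\lambda}{2(\theta+\lambda)}\ge\frac16 .
$$

If the anchor is kept, the trace is at most $r_1/6$, so $(\lambda,\theta)$ contains at most $r_1$ eigenvalues. This is the interval needed in the next round. If the anchor moves, the next interval is empty. Hence Lemma 2.3 is only applied to subspaces of dimension at most $r_1$.

Each move of the anchor lowers $\operatorname{tr}F_\theta\in[0,n]$ by at least $r_1/12$. So there are $O(k)$ anchors. Each $F_\lambda$ is obtained by $O(k)$ nested uses of Lemma 2.3, and their ratios $\tau$ multiply to $\lambda$.

Along this chain, the length increases by a factor $\lambda^{-1/2}\Lambda^{O(k\log k)}$. The growth and the error increase by at most $\lambda^{-O(1)}\Lambda^{O(k\log\Lambda)}=2^{O(\Lambda)}$. We choose the initial tolerance to absorb the latter factor.

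Finally, put $C=(I-M/\xi)/2$, whose singular values lie in $[\gamma/4,1]$. Take $\lambda_*\in(\gamma^2/32,\gamma^2/16]$ and $X=C^*C-\lambda_*I$. Then $(\xi I-M)^{-1}=(2\xi\lambda_*)^{-1}F_{\lambda_*}C^*$. ∎

A contour integral expresses $f(M)$ through about $d$ resolvents with $\gamma\approx1/d$. Lemma 2.4 alone would therefore give about $d^2$ passes. The next two subsections remove the extra factor $d$.

### 2.2 The Multiplier Recursion

Consider $x_{t+1}=Wx_t+B_tb$ for $0\le t<D$, with $x_0=0$. Introduce the multiplier $z_t=S_2^\top x_t$ and put $E=I-S_2S_2^\top$. Then

$$x_{t+1}=WEx_t+WS_2z_t+B_tb.$$

If the powers of $WE$ decay quickly, the last few multipliers determine $x_t$. This holds even when the powers of $W$ do not decay at all.

Given approximations $\tilde W$ and $\tilde B_t$, put $N=\tilde WE$ and define

$$
y_t=\tilde WS_2z_t+\tilde B_tb,\qquad \hat x_t=\sum_{j=0}^{h-1}N^jy_{t-1-j},\qquad z_t=S_2^\top\hat x_t+e_t. \tag{2.3}
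$$

Here $y_t=0$ for $t<0$, and $e_t$ is the rounding error.

Neither $y_t$ nor $\hat x_t$ is stored. We obtain $z_t$ by running the programs for $S_2^\top N^j\tilde WS_2$ on the last $h$ multipliers, and those for $S_2^\top N^j\tilde B_{t-1-j}$ on the blocks of $b$. A block of $\hat x_D$ is obtained in the same way. The multipliers occupy at most $(h+1)p_2\le2p$ complex numbers.

**Lemma 2.5.** *Let $\|W\|\le1$, $\|W\|_F^2\le\mu$ and $\|B_t\|\le K$, where $K\ge1$. Let $W_0$ be a truncated singular value decomposition of $W$ with $\lfloor r_2/2\rfloor$ terms. Suppose that $S_2$ embeds $\operatorname{Range}(W_0)+\operatorname{Range}(W_0^*)$. Suppose also that $\|\tilde W-W\|$, $\|\tilde B_t-B_t\|$ and $\|e_t\|$ are at most $\delta$, where $\eta\le\delta\le(11L^2D^2K)^{-1}$. Then*

$$
\|N^j\|\le L(3/4)^j\quad(j\ge0),\qquad \|\hat x_D-x_D\|\le11L^2D^2K\delta .
$$

*Proof.* We have $\|W-W_0\|\le(2\mu/r_2)^{1/2}=1/(4L^2)$ and $\|E\|\le L/2$. So $N_0=W_0E$ satisfies $\|N-N_0\|\le1/(4L)$.

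Let $\Pi$ project onto the embedded subspace. In $N_0^j$, every factor $E$ except the last can be replaced by $\Pi E\Pi$. Hence $\|N_0^j\|\le L2^{-j}$.

The norm $|v|=\sup_{j\ge0}2^j\|N_0^jv\|$ satisfies $\|v\|\le|v|\le L\|v\|$ and $|N_0v|\le|v|/2$. Thus $|Nv|\le\frac34|v|$, which proves the first claim. In particular, $\|N^h\|\le L\eta$.

From (2.3),

$$
\hat x_{t+1}=y_t+N\hat x_t-N^hy_{t-h}=\tilde W\hat x_t+\tilde B_tb+\tilde WS_2e_t-N^hy_{t-h}.
$$

Suppose that $\|\hat x_i-x_i\|\le1$ for all $i\le t$. Then $\|\hat x_i\|\le2DK$ and $\|y_i\|\le6LDK$ for these $i$. Since $W$ is a contraction,

$$
\|\hat x_{t+1}-x_{t+1}\|\le\|\hat x_t-x_t\|+(2DK+1+2L+6L^2DK)\delta .
$$

The increment is at most $11L^2DK\delta$, and induction gives the second claim. ∎

### 2.3 Multiplier-Only Sketching (MOS)

Let $\nu=2d\Lambda$, and let $\xi$ range over the *nodes* $e^{1/d+2\pi il/\nu}$, $0\le l<\nu$. Put $a_\xi=\xi f(\xi)/\nu$, so that $\sum_\xi|a_\xi|\le e^2$. Expanding in powers of $u$ gives

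$$\sum_\xi \frac{a_\xi}{\xi-u}=\frac{f(u)}{1-e^{-2\Lambda}u^\nu}.$$

Consequently,

$$
\Big\|f(M)-\sum_\xi a_\xi(\xi I-M)^{-1}\Big\|\le2e^{-2\Lambda}\le\varepsilon/4. \tag{2.4}
$$

We treat all the nodes above one arc together. Divide the unit circle into 16 equal half-open arcs, and consider all arcs obtained from these by repeated bisection. Put $m=\lceil\log d\rceil+2$. An arc $\mathcal I$ with center $\zeta$ and angular half-width $w\le1/4$ is *short* if $wd<8m$. We write $\xi\in\mathcal I$ when $\xi/|\xi|\in\mathcal I$.

For an arc that is not short, define the Butterworth filter

$$
\phi_{\mathcal I}(u)=\prod_{j=1}^m\frac1{s(u)-s_j},\qquad s(u)=\frac{\zeta-u}{2w(\zeta+u)},\qquad s_j=ie^{i\pi(2j-1)/(2m)} .
$$

**Lemma 2.6.** *The function $\phi=\phi_{\mathcal I}$ has the following properties.*

1. *On the unit circle, $|\phi|^2\le\min\{1,\ 2/(1+|s|^2)\}$.*
2. *We have $\phi(u)=\beta_0+\sum_{j=1}^m\beta_j/(u_j-u)$, where $|\beta_j|\le2^{m+1}$ and $1+w/(2m)\le|u_j|\le3$.*
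3. *Every node $\xi\in\mathcal I$ satisfies $|u_j-\xi|\ge2/d$ and $|\phi(\xi)|\ge e^{1/(36wd)}$.*

*Proof.* The map $s$ sends the unit disc to the right half-plane and the circle to the imaginary axis. For real $\omega$ we have $\prod_j|i\omega-s_j|^2=1+\omega^{2m}$. This gives part 1.

Put $\alpha_j=-\operatorname{Re}s_j\ge1/m$. The poles of $\phi$ are $u_j=\zeta(1-2ws_j)/(1+2ws_j)$. They satisfy $|u_j|\le3$ and

$$|u_j|^2-1=\frac{8w\alpha_j}{|1+2ws_j|^2}\ge\frac{2w}m,$$

so $|u_j|-1\ge w/(2m)$. The $s_j$ are $m$ out of $2m$ equally spaced points of the unit circle, so $\prod_{l\ne j}|s_j-s_l|\ge2m/2^m$. Together with $|s'(u_j)|\ge1/4$ and $|\phi(\infty)|\le1$, this gives part 2.

Since $wd\ge8m$, we have $|u_j|-|\xi|\ge4/d-2/d=2/d$. Write $\xi=\zeta e^{1/d+i\vartheta}$ with $|\vartheta|\le w$. Then

$$
s(\xi)=-\frac{\sinh(1/d)+i\sin\vartheta}{2w(\cosh(1/d)+\cos\vartheta)}=-\sigma+i\omega,\qquad \frac1{6wd}\le\sigma\le\frac1{wd},\quad|\omega|\le\frac12 .
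$$

As $\sigma\le\alpha_j/2$ and $|i\omega-s_j|\le3/2$, we obtain

$$
|s(\xi)-s_j|^2\le|i\omega-s_j|^2-\tfrac32\alpha_j\sigma\le e^{-2\sigma/(3m)}|i\omega-s_j|^2 .
$$

Multiplying over $j$ gives $|\phi(\xi)|^{-2}\le(1+4^{-m})e^{-2\sigma/3}$. This is at most $e^{-\sigma/3}$ because $4^{-m}\le\sigma/3$. Part 3 follows. ∎

Put $W_{\mathcal I}=\phi_{\mathcal I}(M)$. It is a contraction by von Neumann's inequality. Part 2 gives

$$
\frac1{\xi-u}=\frac1{\phi(\xi)-\phi(u)}\sum_{j=1}^m\frac{\beta_j}{(u_j-\xi)(u_j-u)} .
$$

By part 3, the first factor on the right expands as a geometric series. Therefore

$$
\sum_{\xi\in\mathcal I}a_\xi(\xi I-M)^{-1}=\sum_{t\ge0}W_{\mathcal I}^tG_t,\qquad
G_t=\sum_{j=1}^m\Big(\sum_{\xi\in\mathcal I}\frac{a_\xi\beta_j}{(u_j-\xi)\phi(\xi)^{t+1}}\Big)(u_jI-M)^{-1}. \tag{2.5}
$$

Lemma 2.6 gives $\|G_t\|\le d^{O(1)}e^{-t/(36wd)}$. We truncate the series after $D=O(wd\Lambda)$ terms, with error at most $2^{-3\Lambda}$.

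Up to logarithms, the series has $wd$ terms and each term costs $1/w$ passes. This is why every arc will cost about $d$ passes, whatever its width.

> **Algorithm 2.2.** MOS$(M,b,f,k)$.
>
> 1. Begin with the 16 initial arcs. For each arc that is not short, build $W_{\mathcal I}$ from its $m$ resolvents, and estimate $\operatorname{tr}W_{\mathcal I}^*W_{\mathcal I}$ within $\mu/4$. If the estimate is at most $3\mu/4$, declare the arc *light*. Otherwise bisect it and repeat on both halves.
> 2. For each of the $k$ output blocks, add up the following contributions and print the sum.
>    - For each short arc, take that block of $a_\xi(\xi I-M)^{-1}b$, one node at a time.
>    - For each light arc, run (2.3) with $W=W_{\mathcal I}$ and $B_t=G_{D-1-t}$, and take that block of $\hat x_D$.

## 3 Convergence Theory

We must show that few arcs are bisected. Since $M$ may be far from normal, we use the dilation theorem of Sz.-Nagy [15]. It provides a unitary operator $U$ on a Hilbert space, and an isometry $J$ from $\mathbb C^n$ into that space, such that $M^t=J^*U^tJ$ for all $t\ge0$. For $\phi$ analytic near the closed unit disc, it follows that

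$$
\phi(M)=J^*\phi(U)J,\qquad \phi(M)^*\phi(M)\preceq J^*\,|\phi|^2(U)\,J. \tag{3.1}
$$

**Lemma 3.1.** *The arcs of any one width satisfy $\sum_{\mathcal I}\|W_{\mathcal I}\|_F^2\le17n$. Hence Algorithm 2.2 examines $(k\Lambda)^{O(1)}$ arcs.*

*Proof.* At angular distance $\vartheta\le\pi$ from the center of an arc, $|s|=\tan(\vartheta/2)/(2w)\ge\vartheta/(4w)$. The centers are $2w$ apart. By Lemma 2.6(1), everywhere on the circle,

$$\sum_{\mathcal I}|\phi_{\mathcal I}|^2\le4\sum_{l\ge0}\frac1{1+l^2/4}<17.$$

Summing (3.1) over the arcs and taking traces proves the first claim.

A bisected arc has $\|W_{\mathcal I}\|_F^2\ge\mu/2$. So at most $34n/\mu$ arcs of each width are bisected, and there are $O(\log d)$ widths. ∎

**Theorem 3.2.** *Let $M$ be any contraction, and let $2\le k\le\Lambda/\log^2\Lambda$. With probability at least $1-n^{-1/2}$, MOS outputs a vector within $\varepsilon$ of $f(M)b$, using*

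$$
d\,\Lambda^{O(k\log k)}\ \text{passes}\qquad\text{and}\qquad O(n/k)+\Lambda^{O(1)}\ \text{words}.
$$

*Proof.* By Lemma 4.2 below, Assumption 1 holds with the stated probability. We work on that event.

*Accuracy.* The light and short arcs partition the nodes, and there are $O(d)$ of them. The quadrature (2.4) and the truncations of (2.5) contribute at most $\varepsilon/2$ in total. Approximating the resolvents over the short arcs contributes $O(\eta)$.

On a light arc we have $\|W_{\mathcal I}\|_F^2\le\mu$, and the exact recursion gives $x_D=\sum_{t<D}W_{\mathcal I}^tG_tb$. The resolvents are accurate to $\eta$ and enter with coefficients of size $d^{O(1)}$. So Lemma 2.5 applies with $K=d^{O(1)}$ and $\delta=d^{O(1)}\eta$.

Since $L=O(n)$, the approximation and rounding errors total $(nd\Lambda)^{O(1)}\eta$. The exponent here does not depend on $a$. We fix $a$ so that this total is at most $\varepsilon/2$.

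*Passes.* A short arc has $O(m\Lambda)$ nodes. By Lemma 2.4, each node takes $d\Lambda^{O(k\log k)}$ passes.

On an arc that is not short, the poles are at distance at least $w/(2m)$ from the unit circle. So $\tilde W$ and $\tilde B_t$ have programs of length $w^{-1}\Lambda^{O(k\log k)}$. On a light arc, $\|N^j\|\le L$ and $h=O(\Lambda)$. By Lemma 2.1(2), one step of (2.3) therefore also takes $w^{-1}\Lambda^{O(k\log k)}$ passes. There are $D=O(wd\Lambda)$ steps.

Each trace estimate takes $k^2$ runs of programs of length at most $d\Lambda^{O(k\log k)}$. By Lemma 3.1, the numbers of arcs, estimates and output blocks add only a factor $\Lambda^{O(1)}$.

*Memory.* We store four registers, the recent multipliers and one output block. This is $O(p)$ complex numbers. All lengths and growths are $2^{O(\Lambda)}$, so Lemma 2.2 allows words of $O(\Lambda)$ bits. The seeds, arcs, anchors and recursion stack take $\Lambda^{O(1)}$ words. The scalars in (2.5) are recomputed when needed, with $\Lambda^{O(1)}$ memory and no access to $M$. ∎

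The total running time is polynomial in $n$, $d$, $\Lambda$ and the pass bound.

**Corollary 3.3.** *If $d$ and $1/\varepsilon$ are at most $n^{O(1)}$, then (1.1) can be solved with $d\,n^{o(1)}$ passes and $O(n(\log\log n)^3)$ bits of memory.*

*Proof.* Take $k=\lfloor\Lambda/\log^3\Lambda\rfloor$, and note that $\Lambda=\Theta(\log n)$. ∎

For comparison, one vector at inverse-polynomial accuracy occupies $\Theta(n\log n)$ bits.

The exponential dependence on $k$ comes only from Lemma 2.4. That lemma is needed only when eigenvalues cluster near the unit circle.

**Theorem 3.4.** *There is an absolute constant $c_2$ with the following property. Let $2\le k\le n$ and $0<\varrho\le1/2$. Suppose that every disc of radius $\varrho$ centered on the unit circle contains at most $n/(c_2k\Lambda)^5$ eigenvalues of the contraction $M$, counted with algebraic multiplicity. Then (1.1) can be solved to accuracy $\varepsilon$, with probability at least $1-n^{-1/2}$, in*

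$$d\,(k\Lambda/\varrho)^{O(\log k)}\ \text{passes}.$$

*The memory is $O(n/k)+(k\Lambda)^{O(1)}$ numbers of $O(\Lambda+\log^2(k\Lambda/\varrho))$ bits.*

*Proof.* Choose $c_2$ so that each disc contains at most $\mu/4$ eigenvalues. Use all the arcs of the largest available half-width $w\le\varrho\mu/(16n)$. Then $1/w=(k\Lambda/\varrho)^{O(1)}$.

If these arcs are short, then $d<8m/w$, and parts 1 and 2 of Lemma 2.1 compute $f(M)b$ within the stated bounds.

Otherwise put $\psi=1/(1+s)$. On the circle, Lemma 2.6(1) gives $|\phi_{\mathcal I}|^2\le2\operatorname{Re}\psi$. On the closed disc $\operatorname{Re}s\ge0$, so $|\psi(u)|\le\min\{1,4w/|\zeta-u|\}$. By (3.1),

$$
\|W_{\mathcal I}\|_F^2\le2\operatorname{Re}\operatorname{tr}\psi(M)\le2\Big(\frac\mu4+\frac{4wn}\varrho\Big)\le\mu .
$$

So every arc may be treated as light, and no estimates are needed.

Build each resolvent $(u_jI-M)^{-1}$ by Lemma 2.1(3), applied to $I-M/u_j$ with $B=O(m/w)$. Then process the $\pi/w$ arcs one after another. Every program has length $(k\Lambda/\varrho)^{O(\log k)}$, and the logarithm of its growth is $O(\Lambda+\log^2(k\Lambda/\varrho))$. The accuracy and memory arguments of Theorem 3.2 now apply. ∎

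**Remark 3.5.** Let $d$ and $1/\varepsilon$ be polynomially bounded, and take $\varrho=(k\Lambda)^{-6}$. For large $n$, the hypothesis holds whenever each disc contains $O(\varrho n)$ eigenvalues. This includes all nilpotent contractions, and all unitary matrices whose eigenvalues have bounded density at scale $\varrho$. Any $k=2^{o(\sqrt{\log n})}$ then gives $d\,n^{o(1)}$ passes. The choice $k=2^{\sqrt{\log n}}$ gives polynomial time in $n/2^{\Omega(\sqrt{\log n})}$ bits. This is the space bound that Barnes, Buss, Ruzzo and Schieber [18] obtained for directed connectivity.

## 4 Sampling Techniques

We now verify Assumption 1 with seeds short enough to store.

**Sparse Sketching.** An OSNAP matrix $\Phi\in\mathbb R^{q\times n}$ with sparsity $s$ dividing $q$ is formed as follows. Each column is cut into $s$ equal parts. Each part receives one entry $\pm s^{-1/2}$, with a uniform sign and position. The family of signs is independent of the family of positions.

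**Lemma 4.1** (Theorem 3.2 in [16], with distortion $1/5$). *There is an absolute constant $c_3$ with the following property. Let $r>10$, $0<\delta<1$, $q\ge c_3(r+\log(1/\delta))$ and $s\ge c_3\log^3(r/\delta)$. Let the signs and the positions each be $8\lceil\log(5r/\delta)\rceil$-wise independent. Then, for every real $n\times r$ matrix $V$ with orthonormal columns, the singular values of $\Phi V$ lie in $[4/5,6/5]$ with probability at least $1-\delta$.*

We take $\delta=2^{-10\Lambda}$, and powers of two $s=\Theta(\Lambda^3)$ and $q\in(p_i/2,p_i]$. We let $S_i=\Phi^\top$, padded with zero columns. Polynomial hashing generates its entries from $O(\Lambda^2)$ bits.

A complex subspace of dimension at most $r_i$ lies in the complexification of a real subspace of dimension $2r_i$. So, for large $c_0$, each fixed such subspace is embedded with probability at least $1-\delta$.

**Trace Sketching.** Every matrix $G$ whose trace we need satisfies $0\preceq G\preceq I$. We use the estimator $g^\top Gg$ of [17], with a fresh vector $g$ of four-wise independent signs. Its mean is $\operatorname{tr}G$, and its variance is at most $2\|G\|_F^2\le2n$. We evaluate it block by block.

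**Lemma 4.2.** *Assumption 1 holds with probability at least $1-n^{-1/2}$.*

*Proof.* Before drawing the sketches, we list every subspace that may be needed.

- For $S_1$, list the spectral subspaces of dimension at most $r_1$ arising from every node or filter pole and every dyadic pair $(\lambda,\theta)$.
- For $S_2$, list the subspace of Lemma 2.5 for every arc that is not short, with one fixed choice of $W_0$.
- For each $S_i$, also list $\lceil n/r_i\rceil$ coordinate subspaces, of dimension at most $r_i$, that partition the coordinates.

These subspaces are defined by exact functions of $M$, so they do not depend on the sketches. There are $O(n+d\Lambda^3)$ of them. By a union bound, all are embedded except with probability at most $1/n$. The coordinate subspaces and the Cauchy–Schwarz inequality then give the bounds on $\|S_i\|^2$.

Up to the first failure, the algorithm makes $(k\Lambda)^{O(1)}$ trace estimates. Each has tolerance at least $n/(k\Lambda)^{O(1)}$. Approximation and rounding use less than half of this tolerance. By Chebyshev's inequality, applied conditionally on the past, some estimate fails with probability at most $(k\Lambda)^{O(1)}/n$. The claim follows from our lower bound on $n$. ∎

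## 5 Special Cases

MOS accesses $M$ only through products with blocks of $M$ and $M^*$. If $M$ itself has cost $(T_0,\Gamma_0)$ in terms of other matrices, we substitute its programs for these instructions. Lengths are multiplied by $T_0$ and growths by $\Gamma_0$.

**Averaged Augmented Kaczmarz.** In the variables $(x,z/\sqrt\rho)$, the Augmented Kaczmarz step of [1] on row $a_i$ has linear part

$$
M_i=\begin{pmatrix}I&\sqrt\rho\,a_i\\-\sqrt\rho\,a_i^\top&1\end{pmatrix}^{-1}.
$$

This is the resolvent of a skew-symmetric matrix, so it is a contraction. For a fixed penalty and independent, identically distributed rows, the mean iterate follows an affine recursion with linear part $\mathbb E[M_i]$. That contraction need not be normal, and one sweep over the rows applies any block of it. So the $d$th mean iterate can be computed in $d\Lambda^{O(k\log k)}$ sweeps without storing a primal vector.

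**Unitary Dynamics.** Let $A$ be Hermitian with $\|A\|\le1$. Take for $M$ the Taylor polynomial of $e^{-iA}$ of degree $O(\Lambda)$, scaled slightly so that it is a contraction. By Lemma 2.1, $T_0=\Lambda^{O(\log k)}$. Thus $e^{-idA}b$ is computed in $d\Lambda^{O(k\log k)}$ passes over $A$, with $O(n/k)+\Lambda^{O(1)}$ words. For a quantum circuit that repeats the same $g$ gates $d$ times, Lemma 2.1(2) gives $T_0=g^{O(\log k)}$. The cost remains nearly linear in $d$, in place of the $d^{\Theta(\log k)}$ of [6].

**Polynomial Filters.** Keep the same $A$, and let $q$ be a polynomial of degree $d$ bounded by $1$ on $[-2,2]$. The matrix $V=A/2+i(I-A^2/4)^{1/2}$ is unitary, and the Chebyshev expansion of $q$ reads

$$q(A)=\tfrac12\sum_{t\le d}q_t\big(V^t+(V^*)^t\big),\qquad |q_t|\le2.$$

The binomial series approximates $V$ with $O(\Lambda)$ terms. So the bounds of Theorem 3.2 also hold for $q(A)b$.

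## 6 Conclusion

A stationary contraction can be iterated without storing its state. Filters split the evolution into frequency bands, and all but a few bands of each width can be followed through a short history of multipliers. Nested penalty sketches supply the filters and handle the remaining frequencies. The result is asymptotic: its constants are large, and we make no claim about practical speed.

**Extension.** Our proof uses stationarity, so it does not cover an individual random trajectory of ALS or a general time-varying product. We also do not know whether the memory bound of Remark 3.5 can be reached for every contraction.

## Appendix

**Proof of Lemma 2.1.** A program restores its workspace whatever that workspace contains. After renaming, it can therefore be called on any two registers, using the other two as workspace. The growth of a sequence of such calls and scalings is at most $\Gamma$ times the growth obtained by counting each complete call as one instruction.

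*Part 1.* For $|\alpha|\ge1$, scale $R_2$ by $\alpha$, call $X$, and scale back. In general, write $\alpha=(\alpha+|\alpha|+1)-(|\alpha|+1)$, where both terms have modulus in $[1,2B+1]$. Concatenate these programs. The intermediate maps and their inverses have norm $(qB)^{O(1)}$.

*Part 2.* For blocks $X$ and $Y$, the following sequence from [8] implements $XY$:

$$
R_1\leftarrow R_1-XR_3,\quad R_3\leftarrow R_3+YR_2,\quad R_1\leftarrow R_1+XR_3,\quad R_3\leftarrow R_3-YR_2 .
$$

A block of a product of two matrices is a sum of at most $k$ such terms. So one multiplication increases the length by a factor $O(k)$ and the growth by a factor $(kB)^{O(1)}$. A balanced tree of depth $\lceil\log q\rceil$ gives the claim.

*Part 3.* Truncate $\sum_j(I-X)^j$ after $O(B\log(2B/\delta))$ terms, and apply parts 1 and 2.

*Part 4.* Put $C=(1+\tau)I-X$, which is a Hermitian contraction. Choose $y\in(1/4,1)$ with $(1-y)^2=2y\tau$, so that $1-y\ge\sqrt{\tau/2}$. The generating function of the Chebyshev polynomials $U_j$ of the second kind gives

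$$X^{-1}=\sum_{j\ge0}2y^{j+1}U_j(C).$$

Since $\|U_j(C)\|\le j+1$, the first $\ell=O(\Lambda\tau^{-1/2})$ terms are accurate to $\delta$.

Let $v_{-1}$ and $v_0$ be the initial contents of $R_3$ and $R_4$. For $j=0,\dots,\ell-1$, overwrite $v_{j-1}$ by the Clenshaw update

$$
v_{j+1}=2Cv_j-v_{j-1}+2y^{\ell-j}R_2 .
$$

Then $v_\ell$ equals the truncated series applied to $R_2$, plus a term that depends only on $v_{-1}$ and $v_0$. Add $v_\ell$ to $R_1$, and undo the recursion. Repeat without the $R_2$ terms, this time subtracting from $R_1$. The unwanted term cancels.

This uses $O(\ell)$ calls. The intermediate maps and their inverses have norm $\ell^{O(1)}$, again because $\|U_j(C)\|\le j+1$. ∎

**Proof of Lemma 2.2.** Every consecutive segment of the program is a prefix composed with the inverse of a prefix. It therefore has norm at most $\Gamma^2$. So the error at any time is at most $T\Gamma^2$ times the largest error made in one instruction.

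Use fixed-point numbers with $q$ bits on each side of the binary point, for the registers and for the coefficients. On a state of norm $y$, one instruction makes an error of at most $n^{O(1)}\Gamma^2\,2^{-q}(1+y)$. The exact states have norm at most $2^{O(\Lambda)}\Gamma$. By induction over the instructions, $q=O(\Lambda+\log(T\Gamma))$ prevents overflow and gives the required accuracy. ∎

## References

[1] M. S. Morshed. ALS: Augmented Lagrangian sketching methods for linear systems. arXiv:2208.06152, 2022.

[2] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.

[3] S. Güttel and M. Schweitzer. A comparison of limited-memory Krylov methods for Stieltjes functions of Hermitian matrices. *SIAM J. Matrix Anal. Appl.*, 2021.

[4] Y. Liu, H.-A. Nguyen and J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433, 2025.

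[5] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.*, 1970.

[6] S. Aaronson and L. Chen. Complexity-theoretic foundations of quantum supremacy experiments. *CCC*, 2017.

[7] S. Chakraborty, S. Datta and K. Shandilya. Catalytic space-efficient algorithms for Distance and Determinant. arXiv:2610.41723, 2026.

[8] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.

[9] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

[10] Z. Frangella, J. A. Tropp and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.

[11] M. Dereziński, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.

[12] D. G. Luenberger. An introduction to observers. *IEEE Trans. Automat. Control*, 1971.

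[13] E. Polizzi. Density-matrix-based algorithm for solving eigenvalue problems. *Phys. Rev. B*, 2009.

[14] S. Butterworth. On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer*, 1930.

[15] B. Sz.-Nagy. Sur les contractions de l'espace de Hilbert. *Acta Sci. Math. (Szeged)*, 1953.

[16] S. Chenakkod, M. Dereziński and X. Dong. Optimal oblivious subspace embeddings with near-optimal sparsity. arXiv:2411.08773, 2024.

[17] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.

[18] G. Barnes, J. F. Buss, W. L. Ruzzo and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.*, 1998.
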